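\documentclass[authoryear,12pt]{elsarticle}

\usepackage{mathtools,amsmath,amssymb}
\usepackage{mathrsfs,bbm}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\usepackage[colorlinks,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\text{ar}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\Besov}{\mathcal B}

\journal{}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Convergence Rates for Wavelet Deconvolution with Long-Range Dependent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An elementary proof is given of the $\mathscr L_p$ risk bound of Wishart (2013) for hard thresholding in periodic deconvolution with fractional Gaussian noise. At each point the error is bounded by two geometric series and a negligible Gaussian remainder. This treats the dense phase, the sparse phase, their boundary and the truncation bias together, without the maxiset theorem, the Temlyakov property or unconditionality of the basis. The bound obtained is $n^{-\rho}(\log n)^{\rho/\alpha}$, where $\alpha\in(0,1]$ is the dependence parameter, and it is the bound to which the original argument leads. The original statement displays the factor $(\log n)^\rho$ instead. We show that this is false for $\alpha<1$ and that the exponent $\rho/\alpha$ cannot be lowered.
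\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that a real $1$-periodic function $f$ is to be recovered from the observation
\begin{equation}
dY(x)=K*f(x)\,dx+\varepsilon^\alpha\,dB_H(x),\qquad x\in[0,1].\label{eq:model}
\end{equation}
Here $*$ is periodic convolution, $\varepsilon\asymp n^{-1/2}$, and $B_H$ is a fractional Brownian motion with Hurst index $H$. The parameter $\alpha=2-2H\in(0,1]$ measures the long-range dependence (LRD), with $\alpha=1$ giving white noise. Write $e_\omega(x)=e^{2\pi i\omega x}$ and $\widetilde g[\omega]=\int_0^1g(x)e_{-\omega}(x)\,dx$ for $\omega\in\mathbb R$. From now on the letter $\pi$ is reserved for a Besov index. The kernel $K$ is real, known and regular-smooth: for some $\nu\ge0$,
\begin{equation}
|\widetilde K[\ell]|\asymp(1+|\ell|)^{-\nu},\qquad\ell\in\mathbb Z.\label{eq:kernel}
\end{equation}

\citet{Wang1997} found the minimax rates for such problems under squared-error loss. \citet[Theorem 1]{Wishart2013} bounded the $\mathscr L_p$ risk of a hard thresholding estimator over Besov spaces, building on \citet{JKPR2004} for $\alpha=1$ and \citet{KR2009} for $\nu=0$. A multichannel extension is given by \citet{KSW2015}. Wishart's proof invokes the maxiset theorem of \citet{KP2000}, which rests on the unconditionality and the Temlyakov property of wavelet bases in $\mathscr L_p$. Its hypotheses are checked through a wavelet-vaguelette decomposition of the noise and two case analyses of Besov embeddings, one for the thresholded levels and one for the truncation bias. The direct risk calculations of \citet{PS2009} and \citet{BL2018} in related models also use unconditionality and the Temlyakov property.

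The aim here is to prove the bound without these tools. Put
\begin{equation}
b=\nu+\alpha/2,\qquad c_n=\sqrt{n^{-\alpha}\log n},\label{eq:bc}
\end{equation}
and let $u_j(x)$ be the sum of the absolute values of the terms at level $j$ in the wavelet series of $f$ at $x$. Apart from a negligible remainder, the error at $x$ is at most a multiple of
\[
\sum_j\min\{u_j(x),\,c_n2^{jb}\}.
\]
The sum includes the levels that the estimator omits. Cutting it at a level that depends on $x$ leaves two geometric series, and one integration then gives the rate in every phase.

This way of cutting a sum is due to \citet{Hedberg1972}. Its dyadic form is the interpolation lemma that \citet{BM2001} attribute to Oru, and a pointwise geometric sum also underlies the inequality of \citet{Temlyakov1998}. In statistics, \citet{LMS1997} obtained Besov rates for kernel estimators by integrating a pointwise bound, and interpolation inequalities were applied to variational estimators by \citet{Nemirovski1985}, \citet{GLM2018} and \citet{AM2019}. The comparison of the thresholding error with the smaller of coefficient and threshold is classical \citep{DJKP1995,DJ1996}. The first contribution of this paper is to combine these devices into a short proof for model \eqref{eq:model}.

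The second contribution is a correction. The theorem in \citet{Wishart2013} is printed with the bound $(\log n/n)^\rho$, whereas the maxiset theorem, as applied there, gives $(\log n/n^\alpha)^{\rho/\alpha}$. We prove the second bound under all the original parameter choices. The two coincide when $\alpha=1$. When $\alpha<1$ they differ by a power of $\log n$, and we show by a counterexample that the printed form is false.

\subsection{Outline}

Section~\ref{sec:prelim} collects the facts needed about Meyer wavelets and defines the Besov class. Section~\ref{sec:method} describes the estimator and states the results. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminary framework}
\label{sec:prelim}

Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on the fixed parameters, including the Besov radius $L$ below, but not on $n,j,k,x$ or otherwise on $f$.

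\subsection{Periodised Meyer wavelet basis}

Let $\phi$ and $\psi$ be the Meyer scaling function and wavelet \citep{Meyer1992}. For $j\ge0$ and $0\le k<2^j$ set
\[
\Psi_{j,k}(x)=2^{j/2}\sum_{l\in\mathbb Z}\psi\big(2^j(x+l)-k\big),
\]
and define $\Phi_{j,k}$ from $\phi$ in the same way. Fix a coarse level $j_0\ge0$. We regard the $2^{j_0}$ scaling functions $\Phi_{j_0,k}$ as level $j_0-1$ and denote them by $\Psi_{j_0-1,k}$. Unrestricted sums and suprema over $j$ run over $j\ge j_0-1$.

These functions are real trigonometric polynomials and form an orthonormal basis of $\mathscr L_2([0,1])$. For $j\ge j_0$ and $\ell\in\mathbb Z$,
\begin{equation}
\widetilde\Psi_{j,k}[\ell]=0\quad\text{unless}\quad 2^j/3\le|\ell|\le2^{j+2}/3.\label{eq:band}
\end{equation}
Since $|\phi(x)|+|\psi(x)|\le C(1+x^2)^{-1}$, we also have, at every level,
\begin{equation}
\sum_k|\Psi_{j,k}(x)|\le C2^{j/2},\qquad\norm{\Psi_{j,k}}_1\le C2^{-j/2}.\label{eq:local}
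\end{equation}
No other property of the basis is used.

\subsection{Functional class}

\begin{definition}
Let $s>0$, $1\le\pi\le\infty$ and $r>0$. For $f\in\mathscr L_\pi([0,1])$ put $\beta_{j,k}=\int_0^1f\Psi_{j,k}$ and
\[
a_j=2^{j(s+1/2-1/\pi)}\norm{(\beta_{j,k})_k}_{\ell_\pi}.
\]
Then $f\in\Besov^s_{\pi,r}$ if $\norm f_{\Besov^s_{\pi,r}}\coloneqq\norm{(a_j)_j}_{\ell_r}<\infty$.
\end{definition}

\section{Function estimation method}
\label{sec:method}

The coefficients are estimated by dividing by the kernel in the Fourier domain:
\[
\widehat\beta_{j,k}=\int_0^1g_{j,k}\,dY,\qquad
g_{j,k}=\sum_{\ell\in\mathbb Z}\frac{\overline{\widetilde\Psi_{j,k}[\ell]}}{\widetilde K[\ell]}\,e_{-\ell}.
\]
Each $g_{j,k}$ is a real trigonometric polynomial. By Parseval's identity,
\[
\widehat\beta_{j,k}=\beta_{j,k}+z_{j,k},\qquad z_{j,k}=\varepsilon^\alpha\int_0^1g_{j,k}\,dB_H,
\]
so the errors $z_{j,k}$ are centred Gaussian variables. The hard thresholding estimator of \citet{Wishart2013} is
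\begin{equation}
\widehat f=\sum_{j\in J_n}\sum_k\widehat\beta_{j,k}\ind{|\widehat\beta_{j,k}|\ge\lambda_j}\Psi_{j,k},
\qquad J_n=\{j_0-1\}\cup\{j:j_0\le j\le j_1\}.\label{eq:estimator}
\end{equation}

\subsection{Tuning and rates of convergence}

\textit{Fine resolution level.} The number $j_1$ is defined by $2^{j_1}=(n^\alpha/\log n)^{1/(2\nu+\alpha)}$. In the notation \eqref{eq:bc} this reads
\begin{equation}
c_n2^{j_1b}=1.\label{eq:fine}
\end{equation}

\textit{Thresholds.} For $j\ge j_0$ take $\lambda_j=\xi\sigma_jc_n$, and put $\lambda_{j_0-1}=\lambda_{j_0}$. Here $\xi$ is a constant and the scale factors $\sigma_j>0$ satisfy
\begin{equation}
n^\alpha\max_k\Var(z_{j,k})\le\sigma_j^2\le C2^{j(2b-1)}.\label{eq:sigma}
\end{equation}
Such factors exist by Lemma~\ref{lem:variance} below. The upper bound is the condition stated by \citet{Wishart2013}. The lower bound makes explicit the normalisation in Section 5.2 of that paper, where thresholds are scaled by the standard deviation of the coefficients. Without a normalisation, a condition on $\xi$ would have no content.

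\begin{theorem}
\label{thm:main}
Let $1\le p<\infty$, $1\le\pi\le\infty$, $s>0$, $s\ge1/\pi$ and $\xi\ge2\sqrt{\alpha p}$. Define
\[
\rho=\begin{cases}
\dfrac{\alpha sp}{2s+2\nu+\alpha},&\text{if }s\ge b\,(p/\pi-1)\quad\text{(dense phase)},\\[3mm]
\dfrac{\alpha p\,(s-1/\pi+1/p)}{2s+2\nu+\alpha-2/\pi},&\text{if }s<b\,(p/\pi-1)\quad\text{(sparse phase)},
\end{cases}
\]
and suppose that $0<r\le q\coloneqq p-2\rho/\alpha$. For each $L>0$ there is a constant $C$ such that, in model \eqref{eq:model}--\eqref{eq:kernel}, the estimator \eqref{eq:estimator} tuned by \eqref{eq:fine} and \eqref{eq:sigma} satisfies
\[
\Exp\norm{\widehat f-f}_p^p\le Cc_n^{p-q}=Cn^{-\rho}(\log n)^{\rho/\alpha}
\]
for all $n\ge2$ and all $f$ with $\norm f_{\Besov^s_{\pi,r}}\le L$.
\end{theorem}

\begin{remark}
The hypotheses of \citet[Theorem 1]{Wishart2013} imply those above. They require $p>1$ and $\xi>2\sqrt{\alpha(p\vee2)}$, and they bound $r$ by the minimum of two numbers. The first of these numbers is $pb/(s+b)$, which is at most $q$ by \eqref{eq:balance} below. The condition $s>0$ is automatic for $\pi<\infty$ and is assumed in the original proof.
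\end{remark}

The power of the logarithm is exact for this estimator, even if the constant may depend on $f$.

\begin{theorem}
\label{thm:sharp}
For every choice of parameters in Theorem~\ref{thm:main} there is a function $f\in\Besov^s_{\pi,r}$ such that, for infinitely many $n$,
\[
\Exp\norm{\widehat f-f}_p^p\ge c\,n^{-\rho}(\log n)^{\rho/\alpha}(\log\log n)^{-2p/r}.
\]
In particular, if $\alpha<1$ the risk is not $\mathcal O\big((\log n/n)^\rho\big)$.
\end{theorem}

\begin{remark}
The number $q$ equals the exponent $q_d$ or $q_s$ of \citet[Section 5.1]{Wishart2013}, according to the phase, and the maxiset theorem quoted there concludes with the same bound $Cc_n^{p-q}$. The discrepancy comes only from rewriting $c_n^{p-q}$ in terms of $n$.
\end{remark}

\section{Proofs}
\label{sec:proofs}

Until Section~\ref{ssec:sharp}, assume the hypotheses of Theorem~\ref{thm:main}. Define
\[
u_j(x)=\sum_k|\beta_{j,k}|\,|\Psi_{j,k}(x)|.
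\]
The smoothness of $f$ enters through the two estimates
\begin{equation}
\norm{u_j}_\infty\le Ca_j2^{-j(s-1/\pi)},\qquad\norm{u_j}_\pi\le Ca_j2^{-js}.\label{eq:levels}
\end{equation}
The first is immediate from \eqref{eq:local}, and it is the second when $\pi=\infty$. For $\pi<\infty$, integrate H\"older's inequality $u_j^\pi\le(\sum_k|\Psi_{j,k}|)^{\pi-1}\sum_k|\beta_{j,k}|^\pi|\Psi_{j,k}|$ and use \eqref{eq:local}.

In particular $\sum_j\norm{u_j}_\pi<\infty$, so the wavelet series of $f$ converges absolutely, both almost everywhere and in $\mathscr L_\pi$. By \eqref{eq:band} each $e_\ell$ is a finite combination of basis functions. The sum of the series therefore has the same Fourier coefficients as $f$, and equals $f$.

\subsection{Pointwise error bound}

Put $w_{j,k}=|z_{j,k}|\ind{|z_{j,k}|>\lambda_j/2}$ and
\[
D(x)=\sum_j\min\{u_j(x),\,c_n2^{jb}\},\qquad R(x)=\sum_{j\in J_n}\sum_kw_{j,k}|\Psi_{j,k}(x)|.
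\]

\begin{lemma}
\label{lem:pointwise}
Almost everywhere, $|\widehat f-f|\le CD+3R$.
\end{lemma}

\noindent\textsc{Proof of Lemma~\ref{lem:pointwise}}. For real $\beta,z$ and $\lambda>0$,
\[
\big|(\beta+z)\ind{|\beta+z|\ge\lambda}-\beta\big|\le\min\{|\beta|,2\lambda\}+3|z|\ind{|z|>\lambda/2}.
\]
Indeed, the left side never exceeds $\lambda+|z|$, which settles the case $|z|>\lambda/2$. If $|z|\le\lambda/2$, it is at most $2\lambda$. It is then also at most $|\beta|$, because a discarded coefficient has error $|\beta|$ and a retained one has error $|z|\le\lambda-|z|\le|\beta|$.

For $j\in J_n$, multiply this inequality by $|\Psi_{j,k}|$ and sum over $k$. The second term gives level $j$ of $3R$. By \eqref{eq:local} and \eqref{eq:sigma}, the first gives at most
\[
\min\{u_j,\,C\lambda_j2^{j/2}\}\le C\min\{u_j,\,c_n2^{jb}\}.
\]
A level $j\notin J_n$ contributes at most $u_j$. Here $u_j\le C$ by \eqref{eq:levels} and $s\ge1/\pi$, while $c_n2^{jb}>1$ by \eqref{eq:fine}. So again $u_j\le C\min\{u_j,c_n2^{jb}\}$.\qed

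\subsection{Stochastic analysis of the estimated wavelet coefficients}

We use the spectral form of the covariance of $B_H$ \citep[see][]{PT2000}: there is a constant $C_H>0$ such that, for real smooth $g$ on $[0,1]$,
\begin{equation}
\Var\Big(\int_0^1g\,dB_H\Big)=C_H\int_{\mathbb R}|\widetilde g[\omega]|^2\,|\omega|^{\alpha-1}\,d\omega.\label{eq:spectral}
\end{equation}

\begin{lemma}
\label{lem:variance}
For $j\ge j_0$, $\Var(z_{j,k})\le Cn^{-\alpha}2^{j(2b-1)}$.
\end{lemma}

\noindent\textsc{Proof of Lemma~\ref{lem:variance}}. Let $g=g_{j,k}$ and $N=2^j/3$. By \eqref{eq:band} and \eqref{eq:kernel}, $g$ has at most $8N$ frequencies $\ell$, all with $N\le|\ell|\le4N$, and $\norm g_2\asymp N^\nu$. Since $|\int_0^1e_{\ell-\omega}|\le|\ell-\omega|^{-1}$, the Cauchy--Schwarz inequality gives
\begin{equation}
|\widetilde g[\omega]|^2\le8N\norm g_2^2\max_{N\le|\ell|\le4N}|\ell-\omega|^{-2}.\label{eq:leak}
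\end{equation}
Use this for $|\omega|\le N/2$, and Plancherel's identity for $|\omega|>N/2$. The integral in \eqref{eq:spectral} is then at most
\[
\frac{32}{N}\norm g_2^2\int_{-N/2}^{N/2}|\omega|^{\alpha-1}\,d\omega+(N/2)^{\alpha-1}\norm g_2^2\le CN^{2\nu+\alpha-1}.
\]
It remains to multiply by $\varepsilon^{2\alpha}\asymp n^{-\alpha}$.\qed

\begin{lemma}
\label{lem:remainder}
$\Exp\norm R_p^p\le Cn^{-\alpha p/2}$.
\end{lemma}

\noindent\textsc{Proof of Lemma~\ref{lem:remainder}}. For $Z\sim\mathcal N(0,1)$ and $y\ge0$, shifting the variable of integration by $y$ gives
\[
\Exp|Z|^p\ind{|Z|>y}\le e^{-y^2/2}\,\Exp(y+|Z|)^p\le C(1+y)^pe^{-y^2/2}.
\]
Take $y=\frac12\xi\sqrt{\log n}$, so that $e^{-y^2/2}=n^{-\xi^2/8}\le n^{-\alpha p/2}$. For $j\ge j_0$ we have $\lambda_j/2=\sigma_jn^{-\alpha/2}y$, and $|z_{j,k}|$ is stochastically dominated by $\sigma_jn^{-\alpha/2}|Z|$ by \eqref{eq:sigma}. Hence
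\[
(\Exp w_{j,k}^p)^{1/p}\le C\sigma_jc_n\,n^{-\alpha/2}.
\]
Each of the finitely many $z_{j_0-1,k}$ is $\varepsilon^\alpha$ times a fixed Gaussian variable, so $(\Exp w_{j_0-1,k}^p)^{1/p}\le Cn^{-\alpha/2}$. Minkowski's inequality, with \eqref{eq:local}, \eqref{eq:sigma} and \eqref{eq:fine}, now gives for every $x$
\[
\big(\Exp R(x)^p\big)^{1/p}\le Cn^{-\alpha/2}\Big(1+\sum_{j_0\le j\le j_1}c_n2^{jb}\Big)\le Cn^{-\alpha/2}.
\]
Raise this to the power $p$ and integrate over $x$.\qed

\subsection{Summation over the resolution levels}

The definition of $q$ gives the values below, and we define $t$ alongside them:
\begin{align*}
q&=\frac{pb}{s+b}\le\pi,&t&=s&&\text{in the dense phase},\\
q&=\frac{pb-1}{s+b-1/\pi}>\pi,&t&=s-\frac1\pi+\frac1q&&\text{in the sparse phase}.
\end{align*}
In both phases,
\begin{equation}
0<t\le s\qquad\text{and}\qquad\frac qp=\frac b{t+b}.\label{eq:balance}
\end{equation}

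\begin{lemma}
\label{lem:sum}
$\norm D_p^p\le Cc_n^{p-q}$.
\end{lemma}

\noindent\textsc{Proof of Lemma~\ref{lem:sum}}. If $q\le\pi$ then $\norm{u_j}_q\le\norm{u_j}_\pi$, also when $q<1$. If $q>\pi$ then $\norm{u_j}_q^q\le\norm{u_j}_\infty^{q-\pi}\norm{u_j}_\pi^\pi$. Either way, \eqref{eq:levels} gives $\norm{u_j}_q\le Ca_j2^{-jt}$. Since $r\le q$, the function $G=\sup_j2^{jt}u_j$ satisfies
\[
\int_0^1G^q\le\sum_j2^{jtq}\norm{u_j}_q^q\le C\sum_ja_j^q\le CL^q.
\]
Thus $G$ is finite almost everywhere, and clearly $D=0$ where $G=0$. At a point with $0<G(x)<\infty$, define the real number $j_*$ by $c_n2^{j_*b}=G(x)2^{-j_*t}$. Summing two geometric series and using \eqref{eq:balance},
\[
D(x)\le\sum_{j\le j_*}c_n2^{jb}+\sum_{j>j_*}G(x)2^{-jt}\le Cc_n2^{j_*b}=Cc_n\Big(\frac{G(x)}{c_n}\Big)^{q/p}.
\]
So $D^p\le Cc_n^{p-q}G^q$ almost everywhere, and integration completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

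By Lemmas~\ref{lem:pointwise}, \ref{lem:remainder} and \ref{lem:sum}, and since $0<q<p$ and $n\ge2$,
\[
\Exp\norm{\widehat f-f}_p^p\le C\norm D_p^p+C\,\Exp\norm R_p^p\le Cc_n^{p-q}+Cn^{-\alpha p/2}\le Cc_n^{p-q}.
\]
Finally $p-q=2\rho/\alpha$, so $c_n^{p-q}=n^{-\rho}(\log n)^{\rho/\alpha}$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{ssec:sharp}

The idea is to place the usual dense or sparse test functions just below the threshold.

\textbf{Size of the thresholds.} Let $g$ and $N$ be as in the proof of Lemma~\ref{lem:variance}. For $|\omega|\ge8N$, \eqref{eq:leak} gives $|\widetilde g[\omega]|^2\le32N\norm g_2^2/\omega^2$. Hence the set $|\omega|>128N$ carries at most half of $\int_{\mathbb R}|\widetilde g|^2=\norm g_2^2$, and the integral in \eqref{eq:spectral} is at least $\frac12(128N)^{\alpha-1}\norm g_2^2$. With \eqref{eq:sigma}, this shows that
\[
\lambda_j\asymp c_n2^{j(b-1/2)}.
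\]

\textbf{The function.} Let $\delta=0$ in the dense phase and $\delta=1$ in the sparse phase. Put
\[
h_j=2^{-j(s+1/2-\delta/\pi)},\qquad\kappa=s+b-\delta/\pi>0.
\]
Then $h_j/\lambda_j\asymp2^{-j\kappa}/c_n$ and $\kappa(p-q)=p(s-\delta/\pi)+\delta$. At each level $j=2^m\ge j_0$ with $m\ge1$, set $\beta_{j,k}=m^{-2/r}h_j$ for $0\le k<2^{j(1-\delta)}$. Set all other coefficients to zero. The nonzero $a_j$ are $a_{2^m}=m^{-2/r}$, so by \eqref{eq:levels} the wavelet series converges in $\mathscr L_\pi$ to a function $f\in\Besov^s_{\pi,r}$.

\textbf{Its risk.} Fix a large constant $M$. Since $c_n\to0$ and $c_{n+1}/c_n\to1$, for each large $j=2^m$ there is an $n$ with $M2^{-j\kappa}\le c_n\le2M2^{-j\kappa}$. For this $n$ we have $h_j\le\lambda_j/2$ and $m\asymp\log\log n$. By Chebyshev's inequality and \eqref{eq:sigma}, for large $m$,
\[
P(|z_{j,k}|\ge\lambda_j/2)\le\frac4{\xi^2\log n}\le\frac12.
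\]
Each coefficient at level $j$ is therefore estimated by zero with probability at least $1/2$.

For $F\in\mathscr L_p$, H\"older's inequality gives $|\int F\Psi_{j,k}|^p\le\norm{\Psi_{j,k}}_1^{p-1}\int|F|^p|\Psi_{j,k}|$. Summing over $k$ and using \eqref{eq:local}, we get $\norm F_p^p\ge c\,2^{j(p/2-1)}\sum_k|\int F\Psi_{j,k}|^p$. With $F=\widehat f-f$ this yields
\[
\Exp\norm{\widehat f-f}_p^p\ge c\,2^{j(p/2-1)}\,2^{j(1-\delta)}\,m^{-2p/r}h_j^p=c\,m^{-2p/r}\,2^{-j\kappa(p-q)}.
\]
The right side is of order $(\log\log n)^{-2p/r}c_n^{p-q}$, and $n\to\infty$ as $m\to\infty$.\qed

\end{document}
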